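# A Logarithmic Cooling Law for Multicategory Coherence Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherence function is a smooth majorization of the multicategory 0-1 loss, indexed by a temperature. It is Fisher consistent at every positive temperature, but its zero-temperature limit, the Crammer–Singer hinge loss, is not. We ask how fast the temperature $T_n$ may fall as the sample size $n$ grows. We consider three or more classes, a Gaussian kernel of fixed width, and a tuned penalty that vanishes at most polynomially fast. In every dimension, the classifier can be made consistent for all problems with regular boundaries if and only if
$$T_n\,(\log n/\log\log n)^2\to\infty .$$
The positive half holds at temperatures where no comparison between surrogate risk and classification error can establish it. We also show that polynomial cooling fails, under mild conditions, for every problem in which some inputs have a majority class and others do not.

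## 1 Introduction

Zhang et al. (2009) constructed the *coherence function* by applying deterministic annealing (Rose et al., 1990) to the hinge loss of Crammer and Singer (2001). They proved that it is Fisher consistent at each temperature $T>0$ and tends to the hinge loss as $T\to0$. They tried lowering $T$ during boosting, and they proposed using the function in place of the hinge loss in multicategory support vector machines (SVMs). However, the hinge loss is not Fisher consistent where no class has probability above $1/2$ (Zhang, 2004).

The closest earlier analysis is that of Zhang et al. (2012) for two classes. They proved universal consistency of kernel coherence classifiers at a fixed temperature, and convergence to the SVM as $T\to0$ on a fixed sample. They also showed that an excess coherence risk $\epsilon$ implies an excess error of at most $(2\epsilon/T)^{1/2}$. For more classes, the calibration results of Tewari and Bartlett (2007) and Wang and Scott (2023) concern a fixed loss. The Crammer–Singer machine is known not to be universally consistent (see the erratum to Glasmachers, 2010). These results do not locate the point at which cooling destroys consistency.

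We locate it for the Gaussian kernel. The critical temperature is $(\log\log n/\log n)^2$, whatever the dimension and the number $m\ge3$ of classes. In particular, the schedule $(\log n)^{-p}$ is safe exactly when $p<2$. Logarithmic schedules are familiar from simulated annealing (Hajek, 1988), where they are needed to escape local minima. Our objective is convex, and the obstruction is instead the oscillation of a smooth approximant to a discontinuous function.

Section 2 introduces the classifier and the class of problems. Section 3 states the cooling law, Section 4 gives the resulting algorithm, and Section 5 concludes. The appendices contain the proofs.

## 2 Problem Formulation

Let $(x_i,c_i)_{i=1}^n$ be an i.i.d. sample in $\mathbb R^d\times\{1,\dots,m\}$. The input distribution $\mu$ has bounded support, and $P_c(x)$ is the probability of class $c$ at $x$. A function $g:\mathbb R^d\to\mathbb R^m$ induces a classifier $\phi(x)\in\operatorname{argmax}_jg_j(x)$, whose excess error is
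$$\mathcal E(g)=\int\big(\max_cP_c(x)-P_{\phi(x)}(x)\big)\,d\mu(x).$$
A method is *consistent* if its expected excess error tends to zero.

### 2.1 Coherence Machines

For $u\in\mathbb R^m$, the coherence and hinge losses are
$$\mathcal C_T(u,c)=T\log\Big[1+\sum_{j\ne c}\exp\frac{1+u_j-u_c}{T}\Big],\qquad \mathcal C_0(u,c)=\max_j\{u_j+\mathbb I_{[j\ne c]}\}-u_c .$$
They satisfy (Zhang et al., 2009)
$$\mathcal C_0\le\mathcal C_T\le\mathcal C_0+T\log m,\qquad \nabla\mathcal C_T(u,c)=\beta^c(u)-e_c. \tag{1}$$
Here $e_c$ is a coordinate vector, and $\beta^c(u)$ is the probability vector with $\beta^c_j\propto\exp[(u_j+\mathbb I_{[j\ne c]})/T]$.

Write $r_T(x,u)=\sum_cP_c(x)\mathcal C_T(u,c)$, and let $R_T$ and $\hat R_T$ be the population and empirical risks. Let $\mathbb H$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2)$. Other fixed widths reduce to this one by scaling. The *coherence machine* is
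$$\hat g_{T,\lambda}=\operatorname*{argmin}_{g\in\mathbb H^m}\ \hat R_T(g)+\frac\lambda2\|g\|^2,\qquad \|g\|^2=\sum_j\|g_j\|_{\mathbb H}^2. \tag{2}$$
Its coordinates sum to zero, because centering them preserves the loss and cannot increase the norm.

### 2.2 The Two Phases of the Hinge Loss

If $u_k$ is a largest coordinate of $u$ and leads the next largest by $t\ge0$, then
$$r_0(x,u)\ge P_k(1-t)_++(1-P_k)(1+t).$$
It follows that the minimum of $r_0(x,\cdot)$ is $r_0^*(x)=\min\{1,2-2\max_cP_c\}$. It is attained at $e_c$ when $P_c>1/2$, and at $0$ when no class has a majority. The same inequality gives
$$r_0(x,u)-r_0^*(x)\ge P_c-\tfrac12\quad\text{if }P_c>\tfrac12\text{ and }u_c-\max_{j\ne c}u_j\le\tfrac12. \tag{3}$$
We put $R_0^*=\int r_0^*\,d\mu$.

The hinge minimizer thus jumps between the majority phase and the no-majority phase. Our regularity assumption concerns only the set where it jumps.

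**Definition 1** *A problem is* regular *if $\mathbb R^d$ can be partitioned into a closed set $\Sigma$ and open sets $U_0,\dots,U_m$ such that*

(i) *$P_c>1/2$ $\mu$-a.e. on $U_c$ for $c\ge1$, and $\max_cP_c\le1/2$ $\mu$-a.e. on $U_0$;*

(ii) *$\mu\{x:\operatorname{dist}(x,\Sigma)\le t\}\le Ct$ for some $C$ and all $t>0$.*

For example, it suffices that $\mu$ has a bounded density and that finitely many compact Lipschitz hypersurfaces cover the boundaries of the sets $\{P_c>1/2\}$. The class probabilities need not be continuous.

## 3 Cooling Schedules

### 3.1 Definition

A *cooling schedule* is a positive sequence $T_n\to0$. A *penalty rule* selects $\lambda_n$ so that $\lambda_n\to0$ in probability and $\lambda_n\ge n^{-b}$ for some fixed $b$. The rule may use training data, validation data and randomization.

**Definition 2** *A cooling schedule is* admissible *if some penalty rule makes $\hat g_{T_n,\lambda_n}$ consistent for every regular problem.*

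Throughout, we write
$$N=\frac{\log n}{\log\log n},\qquad \Lambda_n=\{e^{-j}:j\in\mathbb N\}\cap[n^{-b},n^{-a}].$$

### 3.2 Properties

Above the temperature $N^{-2}$, all but a vanishing fraction of the penalties in $\Lambda_n$ work.

**Theorem 1** *Let $0<a<b<1/2$, $T_n\to0$ and $T_nN^2\to\infty$. For every regular problem,*
$$\frac1{|\Lambda_n|}\sum_{\lambda\in\Lambda_n}E\,\mathcal E(\hat g_{T_n,\lambda})\to0 .$$

A single problem gives the converse. Let the input lie on the segment $[-1,1]$ of the first coordinate axis, with density proportional to $e^{x^2/2}(1-x^2)^{-1/2}$. Let
$$\Big(P_1,\ P_2,\ \sum_{c\ge3}P_c\Big)=\begin{cases}(4,5,3)/12,&x<0,\\ (8,2,2)/12,&x>0,\end{cases}\qquad P_3=\dots=P_m. \tag{4}$$
This problem is regular, and its Bayes class leads the others by at least $1/12$ everywhere.

**Theorem 2** *Let $m\ge3$ and $b>0$, and consider problem (4). There is a constant $C$ such that, for every $A\ge1$ and some $\lambda_0=\lambda_0(A)>0$,*
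$$\Pr\Big\{\mathcal E(\hat g_{T,\lambda})\ge\frac1{CA}\ \text{ for all }0<T\le\frac A{N^2}\text{ and all }n^{-b}\le\lambda\le\lambda_0\Big\}\to1 .$$

The bound is simultaneous in $\lambda$, so it applies even when the penalty is chosen with knowledge of the distribution.

**Corollary 1** *For all $d\ge1$ and $m\ge3$, a cooling schedule is admissible if and only if $T_n(\log n/\log\log n)^2\to\infty$.*

For sufficiency, draw $\lambda_n$ uniformly from $\Lambda_n$. For necessity, apply Theorem 2 along a subsequence on which $T_nN^2$ is bounded. When $m=2$ there is no restriction on the schedule, since the hinge loss is itself calibrated.

Informally, the machine resolves polynomials of degree about $N$. Approximating the jump across $\Sigma$ costs about $1/N$ in risk, but most of this cost is paid near $\Sigma$. At a fixed distance from $\Sigma$, the approximant oscillates with amplitude about $N^{-2}$. In the no-majority phase, the score differences that identify the Bayes class have size $T$, and they must exceed these oscillations.

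No comparison inequality between excess coherence risk and excess error can yield Theorem 1. In problem (4), let $\tilde g=e_1$ for $x>0$ and $\tilde g=Te_1$ for $x<0$. Then $R_T(\tilde g)\le R_0^*+CT$, and $\tilde g$ is wrong on the whole left half. By (15) below, $R_T(\hat g_{T,\lambda})\ge R_0^*+1/(CN)$ for $\lambda\in\Lambda_n$. Hence, when $N^{-2}\ll T\ll N^{-1}$, the machine is consistent although its coherence risk is *larger* than that of $\tilde g$. This range includes $T=1/\log n$.

At polynomial speeds, failure needs no special construction.

**Theorem 3** *Suppose that $\mu$ has a Lebesgue density and that all $P_c$ are positive. Suppose that some class has a majority on a set of positive measure, and that on another set of positive measure the most probable class is unique and has probability below $1/2$. If $T_n\le n^{-\epsilon}$ for some $\epsilon>0$, and $\lambda_n\to0$ is a deterministic sequence with $n\lambda_n^2T_n^2\to\infty$, then*
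$$\liminf_n E\,\mathcal E(\hat g_{T_n,\lambda_n})>0 .$$

The last condition makes the sampling error in the scores negligible compared with $T_n$. The failure is therefore caused by approximation alone.

## 4 The Annealed Algorithm

The penalty can be selected by ordinary validation.

**Algorithm 1** Fix $0<a<\min\{b,1/2\}$ and an admissible schedule.

1. Solve (2) at temperature $T_n$ for each $\lambda\in\Lambda_n$.
2. Return the solution with the fewest errors on an independent sample of size $n$.

By Hoeffding's inequality, the expected excess error exceeds that of the best candidate by $O(\sqrt{\log|\Lambda_n|/n})$. Theorem 1, applied to a subgrid if $b\ge1/2$, shows that Algorithm 1 is consistent for every regular problem with $m\ge3$.

## 5 Conclusion

We have determined the cooling schedules under which the Gaussian coherence machine remains consistent on regular problems. The results assume a fixed kernel width and do not address cooling across boosting steps. Theorem 1 covers random and validated penalties, but makes no claim about each prescribed sequence $\lambda_n$. The corresponding law for shrinking kernel widths remains to be determined.

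## A Preliminaries

We take $n$ large and $T\le1$, and write $L=\log n$, so that $L^N=n$. Constants $C$ may depend on the problem and on $a,b$, but not on $n,T,\lambda$ or $A$. Integrals are with respect to $\mu$ unless indicated. Fix a cube $Q=[-\rho,\rho]^d$, $\rho\ge1$, containing the support of $\mu$, and let $\|\cdot\|_Q$ be the supremum norm on it.

Put $\gamma(x)=e^{-|x|^2/2}$. The functions $\gamma(x)x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\mathbb H$ (Steinwart et al., 2006). In particular, $\mathbb H$ is dense in $L^1(\mu)$. By Cauchy–Schwarz, truncating the expansion of $f$ at total degree $k$ gives
$$\|f-f_{\le k}\|_Q\le\|f\|\Big(\sum_{j>k}\frac{(d\rho^2)^j}{j!}\Big)^{1/2}\le(C/k)^{k/2}\|f\|. \tag{5}$$
For any fixed $s$, a degree $k=O(N)$ makes this at most $n^{-s}\|f\|$.

We also use Jackson's theorem: a function on a cube with Lipschitz gradient is uniformly within $O(K^{-2})$ of a polynomial of degree at most $K$.

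**Lemma 1** *Let $f\in\mathbb H$, and let $w$ be a polynomial of degree at most $K$, where $1\le K\le L$. There is $v\in\mathbb H$ with*
$$\|v\|\le L^K\|w\|_Q\|f\|,\qquad\|v-wf\|_Q\le n^{-2}\|w\|_Q\|f\|.$$

*Proof.* Take $v=wf_{\le\lfloor L\rfloor}$. The second bound follows from (5). Multiplication by $x_i$ sends the basis element indexed by $\alpha$ to $\sqrt{\alpha_i+1}$ times the one indexed by $\alpha+e_i$. On the degrees involved, it therefore has norm at most $\sqrt{2L}$. Expanding $w$ in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^K\|w\|_Q$. Finally, $C\sqrt{2L}\le L$ for large $n$. ∎

For a given $T$, let $g_\lambda$ minimize $R_T(g)+\frac\lambda2\|g\|^2$, and let $F(\lambda)$ be the minimum value. Put $q_\lambda(x)=\nabla_ur_T(x,g_\lambda(x))$, so that $|q_\lambda|\le\sqrt2$. Comparison with $g=0$ and stationarity give, for $v\in\mathbb H^m$,
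$$\|g_\lambda\|,\ \|\hat g_{T,\lambda}\|\le C\lambda^{-1/2},\qquad \int q_\lambda\cdot v=-\lambda\langle g_\lambda,v\rangle=O(\lambda^{1/2}\|v\|). \tag{6}$$
By density and (1), as $T,\lambda\to0$,
$$\int q_\lambda\cdot v\to0\ \text{ for each }v\in L^1(\mu)^m,\qquad R_0^*\le R_0(g_\lambda)\le F(\lambda)\to R_0^*. \tag{7}$$

The standard stability argument (Steinwart and Christmann, 2008) also applies. Strong convexity bounds $\|\hat g_{T,\lambda}-g_\lambda\|$ by $\lambda^{-1}\|\nabla\hat R_T(g_\lambda)-\nabla R_T(g_\lambda)\|$. The difference of gradients is a centered average of independent vectors of norm at most $\sqrt2$. Thus
$$E\|\hat g_{T,\lambda}-g_\lambda\|\le\sqrt2/(\lambda\sqrt n). \tag{8}$$
Since $|g(x)|\le\|g\|$, this also controls the uniform distance.

## B Proof of Theorem 1

Write $T=T_n$, and let $\operatorname{Av}$ denote the average over $\Lambda_n$. We localize the stationarity equation with a cutoff function, as in interior estimates for Galerkin methods (Nitsche and Schatz, 1974). The cost of the cutoff will be an increment of $F$, and these increments telescope.

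**Step 1: the approximation error.** We show that
$$F(n^{-a/2})-R_0^*\le C(T+1/N). \tag{9}$$
Let $\xi$ have independent coordinates with the Jackson density, proportional to $(\sin(Kt/2)/\sin(t/2))^4$ on $[-\pi,\pi]$. Then $E|\xi|\le C/K$. Write $x=\rho\cos\theta$ coordinatewise, and set
$$p_c(x)=\Pr\{\rho\cos(\theta+\xi)\in U_c\}.$$
This is a trigonometric polynomial that is even in each $\theta_i$. It is therefore a polynomial in $x$ of degree at most $2dK$, with values in $[0,1]$ on $Q$.

A segment that avoids $\Sigma$ stays within one $U_j$. Hence
$$|p_c(x)-\mathbb I_{U_c}(x)|\le\Pr\{\rho|\xi|\ge\operatorname{dist}(x,\Sigma)\}.$$
By regularity and Fubini's theorem, the right side has integral at most $C/K$.

Apply Lemma 1 with $f=\gamma$ and $w=p_c\sum_{k\le K}(|x|^2/2)^k/k!$, taking $K=\lfloor aN/(16d+16)\rfloor$. This $w$ has degree at most $aN/8$, and $\|w\|_Q\le C$. We obtain $v_c$ with
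$$\|v_c\|\le Cn^{a/8},\qquad\int|v_c-\mathbb I_{U_c}|\le C/N.$$
The hinge loss is Lipschitz, and $\sum_{c\ge1}\mathbb I_{U_c}e_c$ minimizes its risk. Evaluating the objective at $(v_1,\dots,v_m)$ and using (1) proves (9).

**Step 2: localization.** We show that, for every smooth $w$,
$$\operatorname{Av}\Big|\int w\,q_\lambda\cdot g_\lambda\Big|\le C_w\Big(\frac TN+\frac1{N^2}\Big)=o(T). \tag{10}$$
First let $w$ be a polynomial of degree at most $K$, where $1\le K\le aN/14$. Put
$$J=\lceil6K\log L\rceil\le aL/2,\qquad\lambda'=\lambda e^J,\qquad\lambda''=\lambda e^{-J}.$$
For penalties $s\ge t$, define the pointwise Bregman divergence
$$D_{s,t}=r_T(\cdot,g_s)-r_T(\cdot,g_t)-q_t\cdot(g_s-g_t)\ge0 .$$
By (6) and $2\langle g_t,g_s-g_t\rangle\le\|g_s\|^2-\|g_t\|^2$, we have $\int D_{s,t}\le F(s)-F(t)$. Direct expansion, as in the three-point identity of Chen and Teboulle (1993), gives
$$q_\lambda\cdot g_\lambda=D_{\lambda',\lambda}+D_{\lambda,\lambda''}-D_{\lambda',\lambda''}+q_\lambda\cdot g_{\lambda'}+q_{\lambda''}\cdot g_\lambda-q_{\lambda''}\cdot g_{\lambda'} .$$

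Each of the last three products has the form $q_t\cdot g_s$ with $t\le e^{-J}s$ and $s\ge n^{-1/2}$. Applying Lemma 1 to the coordinates of $g_s$ and then using (6),
$$\Big|\int w\,q_t\cdot g_s\Big|\le C\|w\|_Q\big(L^Ke^{-J/2}+n^{-1}\big)\le C\|w\|_QL^{-2}.$$
Consequently,
$$\Big|\int w\,q_\lambda\cdot g_\lambda\Big|\le\|w\|_Q\big[2(F(\lambda')-F(\lambda''))+CL^{-2}\big].$$
The function $F$ is nondecreasing and at least $R_0^*$. By telescoping, the sum of $F(\lambda')-F(\lambda'')$ over $\Lambda_n$ is at most $2J(F(n^{-a/2})-R_0^*)$. Since $J/|\Lambda_n|\le CK/N$, (9) yields
$$\operatorname{Av}\Big|\int w\,q_\lambda\cdot g_\lambda\Big|\le CK\|w\|_Q\Big(\frac TN+\frac1{N^2}\Big). \tag{11}$$

Now let $w$ be smooth. Jackson's theorem gives $w=\sum_kw_k+\tilde w$, where the sum runs over $1\le2^k\le aN/14$ and
$$\deg w_k\le2^k,\qquad\|w_k\|_Q\le C_w4^{-k},\qquad\|\tilde w\|_Q\le C_wN^{-2}.$$
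The bounds (11) for the $w_k$ form a convergent geometric series. For the remainder, convexity gives $q_\lambda\cdot g_\lambda\ge r_T(\cdot,g_\lambda)-r_T(\cdot,0)\ge-C$, while (6) gives $\int q_\lambda\cdot g_\lambda\le0$. Thus $\int|q_\lambda\cdot g_\lambda|\le C$, and (10) follows.

**Step 3: the no-majority phase.** Define
$$\ell(x,h)=\sum_cP_c(x)\log\sum_{j\ne c}e^{h_j-h_c},\qquad\ell^*(x)=\inf_h\ell(x,h).$$
We have $\ell(x,h)\le(r_T(x,Th)-1)/T$, and the difference tends to zero with $T$, uniformly for bounded $h$. Also, $\ell$ is $\sqrt2$-Lipschitz in $h$. If $h_k$ is largest and leads by $t$, then $\ell\ge(1-2P_k)t$. Hence $0\le\ell^*\le\log m$ a.e. on $U_0$.

Let $0\le w\le1$ be smooth with compact support in $U_0$, and let $h(x)$ be bounded and measurable. Convexity of $r_T$ gives
$$\int w\,\ell(\cdot,g_\lambda/T)\le\int w\,\frac{r_T(\cdot,Th)-1}T+\frac1T\int w\,q_\lambda\cdot g_\lambda-\int w\,q_\lambda\cdot h .$$
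The last two terms vanish on average, by (10) and (7). By (8), replacing $g_\lambda$ with $\hat g_{T,\lambda}$ on the left costs at most $Cn^{b-1/2}/T=o(1)$ in expectation. Finitely valued functions $h$ bring $\int w\,\ell(\cdot,h)$ arbitrarily close to $\int w\ell^*$. Therefore
$$\operatorname{Av}E\int w\,\big[\ell(\cdot,\hat g_{T,\lambda}/T)-\ell^*\big]\to0. \tag{12}$$

Suppose that $h_k\ge h_l$ and $P_l\ge P_k$. Put $\pi_j^c=e^{h_j}/\sum_{i\ne c}e^{h_i}$ for $j\ne c$. Since $\pi_k^l\ge\pi_l^k$,
$$\partial_k\ell-\partial_l\ell=\sum_{c\ne k,l}P_c(\pi_k^c-\pi_l^c)+(P_l\pi_k^l-P_k\pi_l^k)+P_l-P_k\ge P_l-P_k.$$
The second derivative of $\ell$ along $e_l-e_k$ is an average of variances of variables in $[-1,1]$, so it is at most one. Moving $h$ by $(P_l-P_k)(e_l-e_k)$ therefore shows that
$$\ell(x,h)-\ell^*(x)\ge(P_l-P_k)^2/2.$$
Take $k$ to be the predicted class and $l$ a Bayes class. By (12), the excess error weighted by $w$ vanishes on average. As $\int w$ can be arbitrarily close to $\mu(U_0)$, so does the excess error on $U_0$.

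**Step 4: the majority phase.** By (7) and (8), $E R_0(\hat g_{T,\lambda})\to R_0^*$ uniformly over $\Lambda_n$. Then (3) gives
$$E\int_{U_c}(P_c-\tfrac12)\,\mathbb I_{[\phi\ne c]}\to0\qquad(c\ge1).$$
The weight is positive a.e. on $U_c$, so the misclassified part of $U_c$ has vanishing expected measure. Since $\mu(\Sigma)=0$, the theorem follows. ∎

## C Proof of Theorem 2

The solution of (2) lies in the span of the kernel functions at the data, so we may take $d=1$ and $Q=[-1,1]$. Let $\nu$ be the law of $x=\sin\theta$ for $\theta$ uniform on the circle. Then $d\mu=(Z\gamma)^{-1}d\nu$ for a constant $Z$. Put $\chi=\mathbb I_{[x>0]}$ and $\kappa_k=(4k/e)^{k/2}$, and note that $\kappa_{k+1}/\kappa_k\ge\sqrt{k+1}$.

We first relate the kernel norm to polynomial degree.

**Lemma 2** *Let $k\ge1$.*

(i) *For $f\in\mathbb H$, there is a polynomial $p$ of degree less than $k$ with $\|f/\gamma-p\|_Q\le C\|f\|/\kappa_k$.*

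(ii) *If $\deg p\le k$, then $\|\gamma p\|^2\le Ck\kappa_k^2\|p\|_Q^2$.*

*Proof.* (i) The function $f/\gamma$ is entire and bounded by $\|f\|e^{|z|^2/2}$. By Bernstein's estimate, its $j$th Chebyshev coefficient is at most $2s^{-j}$ times its maximum modulus on the ellipse with foci $\pm1$ and semiaxis sum $s$. For $s=2\sqrt j$ we have $|z|^2\le j+1$ on that ellipse, so the coefficient is at most $2\sqrt e\|f\|/\kappa_j$. Sum over $j\ge k$.

(ii) Bernstein's growth inequality gives $|p(z)|\le\|p\|_Qs^k$ with $s=|z|+\sqrt{1+|z|^2}$. Here $|z|^2\ge s^2/4-1/2$. Hence
$$\|\gamma p\|^2=\frac1\pi\int_{\mathbb C}|p(z)|^2e^{-|z|^2}d^2z\le C\|p\|_Q^2\int_0^\infty s^{2k+1}e^{-s^2/4}ds=2C\,4^kk!\,\|p\|_Q^2 .$$
Stirling's formula completes the proof. ∎

The next lemma uses the classical methods of Markov and Bernstein for best $L^1$ approximation (see DeVore and Lorentz, 1993). Nakatsukasa and Townsend (2019) study the localization of such approximation errors.

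**Lemma 3** *Let $M\ge3$ be odd. The minimum of $\int|\operatorname{sgn}-p|\,d\nu$ over polynomials of degree less than $M$ is $1/M$. It is attained by a polynomial $p_M$ with*
$$\operatorname{sgn}x-p_M(x)=W(x)\sin M\theta\qquad(x=\sin\theta\ne0),$$
*where $W>0$, $|\operatorname{sgn}-p_M|\le1$, and $W(x)\ge1/(4M^2x^2)$ for $|x|\ge1/M$.*

*Proof.* Let $\omega(y)=\prod_{j=1}^{(M-1)/2}(y-\sin^2(j\pi/M))$, so that $x\omega(x^2)$ is a constant multiple of $\sin M\theta$. Let $p$ be the Lagrange interpolant, at the zeros of $\omega$, of
$$y^{-1/2}=\frac2\pi\int_0^\infty\frac{dt}{y+t^2},$$
and put $p_M(x)=xp(x^2)$. The interpolation error for $1/(y+t^2)$ is $\omega(y)/[\omega(-t^2)(y+t^2)]$. This gives the stated identity with
$$W(x)=\frac2\pi\int_0^\infty\frac{t\,dt}{(x^2+t^2)\sinh(M\operatorname{arsinh}t)} .$$

We have $Mt\le\sinh(M\operatorname{arsinh}t)\le\sinh Mt$. The first inequality gives $W\le1/(M|x|)$, and $|\sin M\theta|\le M|x|$ then bounds the error by one. The second, used on $0\le t\le1/M$, gives $W\ge1/(\pi\sinh(1)M^2x^2)\ge1/(4M^2x^2)$ for $|x|\ge1/M$.

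Finally, $\sigma=\operatorname{sgn}\sin M\theta$ is orthogonal to trigonometric polynomials of degree less than $M$. For every polynomial $\tilde p$ of such degree,
$$\int|\operatorname{sgn}-\tilde p|\,d\nu\ge\int\sigma\operatorname{sgn}\,d\nu=1/M,$$
with equality for $p_M$. ∎

**Step 1: reduction to absolute error.** For $u\in\mathbb R^m$, let $\bar u$ be the mean of $u_3,\dots,u_m$, and let $f=u_1-(u_2+\bar u)/2$. We use $\mathcal C_0(u,c)\ge1+u_j-u_c$ for $j\ne c$, and averages of these inequalities. For $x<0$,
$$\begin{aligned}12r_0&\ge4(1+u_2-u_1)+5(1+\bar u-u_2)+3(1+u_2-\bar u)=12-4f,\\ 12r_0&\ge3(1+u_2-u_1)+(1+\bar u-u_1)+5(1+u_1-u_2)+3(1+u_1-\bar u)=12+4f.\end{aligned}$$
For $x>0$, we have $r_0\ge\frac23(1-f)_++\frac13(1+f)$. In both cases,
$$r_0(x,u)-r_0^*(x)\ge\tfrac13|f-\chi(x)|. \tag{13}$$
Direct evaluation gives equality when $u_2=\dots=u_m$ and $|f-\chi(x)|\le1$.

**Step 2: an oscillating near-minimizer.** Fix $T$ and $\lambda$ in the stated ranges, and write $\hat g=\hat g_{T,\lambda}$. Let $M$ be the largest odd integer with $\kappa_{M+3}\le\lambda^{-1/2}$. Then $M\le CN$, and we can make $M$ as large as we wish by reducing $\lambda_0$. Moreover,
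$$\lambda M\kappa_M^2\le M^{-2},\qquad\lambda^{-1/2}/\kappa_{M+10}\le M^{-2},\qquad T\le CAM^{-2}.$$

The function $\psi=(1/\gamma-1)\chi$ has a Lipschitz derivative on $Q$. Choose a polynomial $\psi_M$ of degree at most $M$ within $CM^{-2}$ of it, and define
$$f^\circ=\gamma\Big(\frac{1+p_M}2+\psi_M\Big),\qquad g^\circ=f^\circ\Big(e_1-\frac1m\mathbf 1\Big).$$
Lemma 2(ii) gives $\lambda\|g^\circ\|^2\le CM^{-2}$. Since $\chi/\gamma=\chi+\psi$, Lemma 3 gives
$$(f^\circ-\chi)/\gamma=-\tfrac12W\sin M\theta+O(M^{-2}). \tag{14}$$
In particular, $|f^\circ-\chi|\le1$, so (13) is an equality for $g^\circ$.

Let $\hat f$ be the scalar function obtained from $\hat g$ as in Step 1. By (6) and Lemma 2(i), $\hat f/\gamma-\psi$ is within $CM^{-2}$ of a polynomial of degree less than $M+10$. Thus (13) and Lemma 3 give
$$R_0(g^\circ)-R_0^*\le\frac1{6ZM}+\frac C{M^2},\qquad R_0(\hat g)-R_0^*\ge\frac1{6Z(M+10)}-\frac C{M^2}. \tag{15}$$
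Hence $R_0(g^\circ)-R_0(\hat g)\le CM^{-2}$.

**Step 3: passing to the sample.** Let $\Omega$ be the event that the empirical and true probabilities of $I\times\{c\}$ differ by at most $n^{-1/3}$ for every interval $I$ and class $c$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\Omega)\to1$. We work on $\Omega$, which does not depend on $T$ or $\lambda$.

Let $g$ have coordinates summing to zero and $\|g\|\le Cn^{b/2}$. By (5), $g$ is within $1/n$ of $\gamma p$ for a vector polynomial $p$ of degree at most $L$. All class probabilities in (4) are bounded below, so $|g(x)|\le Cr_0(x,g(x))$. The Chebyshev coefficients of $p$ are therefore at most $C(1+R_0(g))$. The supremum and Lipschitz constant of $\gamma p$ on $Q$ are then at most $CL^3(1+R_0(g))$. Integration by parts yields
$$|\hat R_0(g)-R_0(g)|\le n^{-1/4}(1+R_0(g)).$$
Since $R_0(g^\circ)\le C$ and $\hat R_0(\hat g)\le\hat R_T(0)\le C$, this deviation is $O(n^{-1/4})$ for both $g^\circ$ and $\hat g$.

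Define the Bregman divergences
$$B_i=\mathcal C_T(g^\circ(x_i),c_i)-\mathcal C_T(\hat g(x_i),c_i)-\nabla\mathcal C_T(\hat g(x_i),c_i)\cdot(g^\circ(x_i)-\hat g(x_i))\ge0 .$$
Stationarity in (2), together with (1) and Step 2, gives
$$\begin{aligned}0\le\frac1n\sum_iB_i&=\hat R_T(g^\circ)-\hat R_T(\hat g)+\lambda\langle\hat g,g^\circ-\hat g\rangle\\&\le R_0(g^\circ)-R_0(\hat g)+CAM^{-2}\le CAM^{-2}.\end{aligned} \tag{16}$$
Here we used $\langle\hat g,g^\circ-\hat g\rangle\le\|g^\circ\|^2/4$.

By (15) and (16), $R_0(\hat g)-R_0^*<1/12$ when $\lambda_0$ is small. So (3) provides $x_0\in(0,1]$ with $\hat g_1(x_0)-\hat g_2(x_0)>1/2$. The entire function $(\hat g_1-\hat g_2)/\gamma$ is bounded by $Cn^{b/2}$ on $|z-x_0|\le4$. By Jensen's formula, it has $O(L)$ zeros in $|z-x_0|\le2$. It follows that
$$G=\{x\in[-1,1]:\hat g_1(x)\le\hat g_2(x)\}$$
is a union of $O(L)$ intervals.

**Step 4: the machine follows the oscillations.** Let $\delta=\eta/A$ for a small constant $\eta$, and reduce $\lambda_0$ so that $M\delta\ge100$. Put
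$$S=\{\sin\theta:-\delta\le\theta\le-\delta/2,\ \sin M\theta\le-1/2\}.$$
This is a union of $O(L)$ intervals, with $\mu(S)\ge\delta/C$ and $1/M\le|x|\le\delta$ on $S$. By (14) and Lemma 3,
$$f^\circ\ge\frac1{32M^2\delta^2}-\frac C{M^2}>0\quad\text{on }S .$$

Consider a sample point with $x_i\in S\cap G$ and $c_i\ge3$. Write $\beta=\beta^{c_i}(\hat g(x_i))$ and $\beta^\circ=\beta^{c_i}(g^\circ(x_i))$. Then $\beta_1\le\beta_2$, so $\beta_1\le1/2$. Also, $\beta_j^\circ\le e^{-f^\circ(x_i)/T}$ for $j\ne1$. For $\eta$ small enough,
$$B_i=T\sum_j\beta_j\log\frac{\beta_j}{\beta_j^\circ}\ge\frac{f^\circ(x_i)}2-T\log m\ge\frac1{100M^2\delta^2}.$$
By (16), such points make up at most a fraction $CA\delta^2=C\eta\delta$ of the sample. The set $S\cap G$ consists of $O(L)$ intervals, and on it the classes $c\ge3$ have total probability $1/4$. Hence, on $\Omega$,
$$\tfrac14\mu(S\cap G)\le C\eta\delta+CLn^{-1/3}.$$
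For $\eta$ small, independently of $A$, and $n$ large, we obtain $\mu(S\setminus G)\ge\mu(S)/2$. On $S\setminus G$ the machine does not predict the Bayes class $2$. Therefore $\mathcal E(\hat g)\ge\mu(S)/24\ge1/(CA)$. ∎

## D Proof of Theorem 3

Write $T=T_n$, $g=g_{\lambda_n}$ and $q=q_{\lambda_n}$. Choose a class $k$ with $\mu\{P_k>1/2\}>0$. Choose a class $l$ and a set $V$ of positive measure on which $l$ is the unique Bayes class and $P_l<1/2$.

Suppose that the expected excess error tends to zero along a subsequence. By (8), $E\|\hat g_{T,\lambda_n}-g\|=o(T)$, so along that subsequence
$$\mu\{x\in V:g_l(x)<\max_jg_j(x)-T\}\to0. \tag{17}$$
Pass to a further subsequence on which, for a fixed $0<\eta\le\min\{\epsilon,1\}$, every pair $i\ne j$ satisfies one of
$$\|g_i-g_j\|_Q\le n^{-\eta},\qquad\|g_i-g_j\|_Q\ge n^{-o(1)}.$$
Call the pair *tied* in the first case. By (3) and (7), class $k$ leads by more than $1/2$ somewhere in $Q$, so it is tied with no other class.

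For a pair that is not tied, we claim that
$$\mu\{|g_i-g_j|\le n^{-\eta/2}\}\to0. \tag{18}$$
Otherwise, by absolute continuity, the sets $S=\{x\in Q:|g_i-g_j|\le n^{-\eta/2}\}$ have Lebesgue measure bounded below infinitely often. By (5) and (6), $g_i-g_j$ is within $1/n$ of $\gamma p$ with $\deg p=O(N)$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\|p\|_Q\le\big(4d\operatorname{vol}(Q)/\operatorname{vol}(S)\big)^{\deg p}\sup_S|p| .$$
As $C^N=n^{o(1)}$, it gives $\|g_i-g_j\|_Q\le n^{-\eta/2+o(1)}$. This contradiction proves (18).

By (17) and (18), outside a subset of $V$ of vanishing measure, every class not tied with $l$ trails $l$ by at least $n^{-\eta/2}\gg T$. Recall that $q_j=\sum_cP_c\beta_j^c(g)-P_j$. There are two cases.

If no class is tied with $l$, then $\beta_l^c\to1$ in measure on $V$ for every $c\ne l$. Hence
$$\liminf\int_Vq_l\ge\int_V(1-2P_l)>0.$$

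If some class $j$ is tied with $l$, then $k\notin\{j,l\}$. Outside the exceptional set, $k$ trails both by at least $n^{-\eta/2}-n^{-\eta}\gg T$. Every label $c$ differs from at least one of $j$ and $l$, so $\beta_k^c\to0$ in measure on $V$. Hence
$$\int_Vq_k\to-\int_VP_k<0.$$

Both cases contradict (7). ∎
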